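# High-Accuracy Solution of Linear Programs with Small Separators in Polynomial Time and Sublinear Storage

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let a linear program have $N$ rows and columns in all, and let its row–column graph have treewidth less than $w$. Suppose that $2^L$ bounds $N$, the integer data and the norm of some optimal solution. For each fixed $\delta>0$ we solve the program to within $2^{-L}$ in deterministic polynomial time with $O(wN^\delta L)$ bits of working storage, without being given a decomposition of the graph. If a tree decomposition is given, or if $w$ is constant, $(wL)^{O(1)}$ bits suffice. If the subdeterminants of the matrix are at most $2^L$, we obtain an exact optimal vertex within the same bounds. For $L=O(\log N)$ the storage is $O(N^{1/2+\delta})$ for planar and minor-free programs, and polylogarithmic for staircase programs with stages of bounded size.

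*Key Words:* Linear program, quadratic perturbation, linear complementarity problem, treewidth, space complexity.

## 1. Introduction

Our subject is the amount of memory needed to solve, in polynomial time, the linear program

$$\text{Minimize } p^Tx\quad\text{subject to } Ax\ge b,\ x\ge0 \tag{1}$$

with an $m\times n$ integer matrix $A$ and integer vectors $b$ and $p$. The data may be read repeatedly but not overwritten. The answer is printed and cannot be read back. *Storage* means all other bits used.

Mangasarian (Ref. 1) added a small quadratic term to the objective and applied successive over-relaxation to the resulting complementarity problem. Such methods suit large problems because they update only vectors, but their speed depends on conditioning. Interior point methods with small storage have appeared more recently (Refs. 2–4). One of them (Ref. 2) solves well-conditioned programs approximately in nearly linear storage. All these methods keep at least one full iterate in memory. We show that for a wide class of sparse programs even this is unnecessary.

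Put $N=m+n$. The *graph* of (1) has a vertex for each row and each column, and an edge for each nonzero entry of $A$. Let it have a tree decomposition with bags of at most $w$ vertices. Let $L$ be an integer, supplied with the data, such that $N$ and the absolute values of all entries are at most $2^L$. We consider two tasks.

- **Task A.** Given that (1) has an optimal solution of norm at most $2^L$, print an $x\ge0$ that violates no constraint by more than $2^{-L}$ and whose objective value exceeds the minimum by at most $2^{-L}$.
- **Task E.** Given that (1) has an optimal solution and that all subdeterminants of $A$ are at most $2^L$ in absolute value, print an exact optimal vertex.

For every fixed $\delta>0$ we perform both tasks in time polynomial in $N$ and $L$ with $O(wN^\delta L)$ bits, without knowing $w$ or a decomposition (Theorem 4.3). The storage can therefore be made sublinear whenever $wL\le N^{1-c}$ for a fixed $c>0$. If a decomposition is supplied, or if $w$ is constant, polynomial time is achieved with $(wL)^{O(1)}$ bits (Theorem 4.1).

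The earlier results of this kind known to us concern discrete problems. Reachability, shortest paths and bipartite perfect matching in planar graphs can be handled in polynomial time with $O(N^{1/2+\delta})$ bits (Refs. 5–6). When a suitable decomposition is supplied, reachability needs about $N^{2/3}$ bits in minor-free graphs (Ref. 7) and $O(w\log N)$ bits in general (Ref. 8). For constant $w$, decompositions and many finite-state problems need only logarithmic storage (Ref. 9). For growing $w$, Izumi and Otachi (Ref. 10) compute in small storage a decomposition of width $O(w\sqrt N\log N)$. Theorem 4.2 replaces the factor $\sqrt N\log N$ by $N^\delta$.

Our method rests on a second use of the perturbation in Ref. 1. Once both primal and dual variables are perturbed, every principal subproblem has a unique solution, which depends in a Lipschitz manner on the variables held fixed. Most of an iterate can therefore be discarded and regenerated from its values on a separator. The recursion follows nested dissection and nested decomposition (Refs. 11–12), with recomputation as in Ref. 5. In place of relaxation we use path following (Ref. 13), which was combined with Benders decomposition in Ref. 14, or the ellipsoid method for monotone problems (Refs. 15–16).

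Section 2 solves positive definite complementarity problems when suitable separators are given. Section 3 applies this to Tasks A and E. Section 4 finds the separators, with the help of the linear programming algorithm itself, and proves the main theorems. Section 5 lists consequences and limitations.

Our conventions are as follows. Products, quotients, logarithms and minima of vectors are componentwise. The vector of ones is $e$, the $j$th unit vector is $e_j$, and $\|\cdot\|$ is the Euclidean norm. A *$B$-bit number* is an integer multiple of $2^{-B}$ of absolute value at most $2^B$. All algorithms are deterministic.

Two facts are used throughout. First, an algorithm can read the output of another by rerunning it for each bit requested. For a bounded number of such compositions, polynomial time is preserved and the storage bounds add. Second, connectivity in an undirected $N$-vertex graph can be decided in polynomial time with $O(\log N)$ bits (Ref. 17). Connected components therefore never have to be stored.

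## 2. Iterative Solution of the Complementarity Problem

A *dissection* of height $h$ of a graph $G$ gives each vertex a label in $\{1,\dots,h\}$. A *piece of level $j$* is a connected component of the subgraph induced by the labels $\ge j$. Its *separator* is the set of its vertices with label $j$. The dissection has *width* $d$ if every separator has at most $d$ vertices. Restriction to an induced subgraph increases neither height nor width.

Let $M$ be an $N\times N$ matrix, not necessarily symmetric, whose off-diagonal nonzeros lie on edges of $G$. For $\mu\ge0$ consider

$$z\ge0,\qquad s=Mz+q\ge0,\qquad zs=\mu e. \tag{2}$$

We assume that the entries of $M$, $q$ and $\mu$ are $B$-bit numbers and that

$$B\ge2,\qquad N\le2^B,\qquad z^TMz\ge2^{-B}\|z\|^2\ \text{ for all } z. \tag{3}$$

Since $M$ is positive definite, (2) has exactly one solution for every $q$ and every $\mu\ge0$ (Ref. 13). The same holds for every principal submatrix. For $\mu>0$ the solution is smooth in $(q,\mu)$ by the implicit function theorem.

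Consider a problem (2) whose index set is one piece $C$, with separator $X$, and put $J=C\setminus X$. For $y\in\mathbb R^X$, the *completion* $z[y]$ equals $y$ on $X$. On $J$ it solves (2) with data $M_{JJ}$, $q_J+M_{JX}y$, $\mu$. Define

$$\Phi(y)=(Mz[y]+q)_X .$$

Two completions $z=z[y]$ and $z'=z[y']$ satisfy $(z_i-z_i')(s_i-s_i')\le0$ for $i\in J$. Hence

$$2^{-B}\|z-z'\|^2\le (y-y')^T(\Phi(y)-\Phi(y'))\le\|M\|\,\|y-y'\|\,\|z-z'\|. \tag{4}$$

As $\|M\|\le2^{2B}$, both $z[\cdot]$ and $\Phi$ have Lipschitz constant at most $\kappa=2^{5B}$.

**Algorithm 2.1** To solve the problem on a piece $C$ of level $j$, proceed as follows.

1. Approximate the $X$-part $y$ of the solution by a *master iteration* that uses only approximate values of $\Phi$. To evaluate $\Phi(y)$, call the algorithm on each piece of level $j+1$ inside $J$, one after another. As each component $z_i$ is emitted, add $M_{Xi}z_i$ to an accumulator and discard $z_i$.
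2. Emit $y$. Call the algorithm once more on the pieces inside $J$, and pass on what they emit.

Step 1 is skipped if $X$ is empty. The whole problem is solved by treating the pieces of level 1 in turn.

The vector $q$ of a call is never stored. Each entry is computed when needed from the original data and the numbers held by the calls in progress. We give two master iterations. The first uses storage linear in $d$.

**Theorem 2.1** *Fix $h$. Given a problem (2) satisfying (3) and a dissection of height $h$ and width $d$, every component of the solution can be printed to within $2^{-B}$ in time polynomial in $N$ and $B$, with $O(dB)$ bits of storage.*

We need two lemmas. For positive vectors put $\rho(z,z')=\|\log z-\log z'\|$.

**Lemma 2.1** *Let $\mu>0$ and let $z^*$ solve (2).*

(a) *If $q$ and $\mu$ vary smoothly, then $\|\dot z^*/z^*\|\le(\sqrt N|\dot\mu|+\|z^*\dot q\|)/\mu$.*

(b) *If $z>0$ and $r=\|z(Mz+q)/\mu-e\|\le\frac12$, then $\rho(z,z^*)\le2r$.*

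(c) *Let $y>0$ and $\rho=\rho(z[y],z^*)\le\frac1{20}$. Let $y^+$ result from one Newton step for $\Psi(y):=\Phi(y)-\mu/y=0$. Then $y^+>0$ and $\rho(z[y^+],z^*)\le5\rho^2$.*

*Proof* For $z>0$ write $Z=\operatorname{diag}(z)$ and $K=ZMZ/\mu$. Since $v^TKv\ge0$ for all $v$, we have $\|(K+I)^{-1}\|\le1$.

(a) Differentiating $Mz+q=\mu/z$ gives $(K+I)(\dot z/z)=(\dot\mu e-z\dot q)/\mu$.

(b) The point $z$ solves (2) with $q$ replaced by $\mu/z-Mz$. Move this vector linearly to $q$ in unit time, and let $D(t)$ be the $\rho$-length of the path of solutions up to time $t$. By (a), $D'\le r\exp D$. Thus $D(1)\le-\log(1-r)\le2r$.

(c) Put $z=z[y]$ and $g=z(Mz+q)/\mu-e$. The Newton step for the full system $Mz+q-\mu/z=0$ leads to $z^+=z(e+v)$, where $(K+I)v=-g$. We have $g_J=0$, and $\Psi'(y)$ is the Schur complement of $M+\mu Z^{-2}$ on $X$. Therefore $z_X^+=y^+$.

Write $z^*=z(e+a)$. Then $(K+I)a=-g+a^2/(e+a)$, so

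$$\|v\|\le\|a\|+\|a^2/(e+a)\|\le1.03\rho+1.01\rho^2\le1.1\rho .$$

In particular $z^+>0$. Direct substitution gives $z^+(Mz^++q)/\mu-e=-v^2$. Apply (b) to the full problem, and also to the problem on $J$ with $y^+$ fixed. Both $z^*$ and $z[y^+]$ lie within $\rho$-distance $2\|v\|^2$ of $z^+$, and $4\|v\|^2\le5\rho^2$. ☐

The second lemma is essentially known; see the discussion in Ref. 2.

**Lemma 2.2** *Let a nonsingular linear system of order $d\le2^B$ have $B$-bit entries that are available on request. Its solution can be printed to within $2^{-B}$ in polynomial time with $O(dB)$ bits of storage.*

*Proof* After scaling, Cramer's rule expresses each unknown as a quotient of two integer determinants of $O(dB)$ bits. We build such a determinant by Chinese remaindering, one prime at a time, using primes of $O(\log(dB))$ bits.

Let $W_r$ be the leading $r\times r$ block of the matrix $W$ in question. Chistov's identity (Ref. 18) is

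$$\frac1{\det(I-tW)}=\prod_{r=1}^d\ \sum_{k\ge0}t^k\,(W_r^k)_{rr}.$$

Modulo a prime, each coefficient $(W_r^k)_{rr}$ is obtained by matrix–vector products on two stored vectors. Multiplying and inverting the series modulo $t^{d+1}$ needs $O(d)$ residues. The coefficient of $t^d$ in the result is $(-1)^d\det W$. ☐

*Proof of Theorem 2.1* The solutions for $\mu>0$ and for $0$ have squared distance at most $2^BN\mu$. After multiplying $B$ by a constant we may therefore assume $\mu>0$.

Consider one call, with $B$-bit data $q$ and $\bar\mu>0$ and tolerance $2^{-B}$. We show that it needs $O(dB)$ bits of its own and polynomially many calls on the next level, each with $B$ replaced by an absolute constant times $B$. Since $h$ is fixed, this proves the theorem.

*The path.* Put $R=2^{3B+1}$. For $\mu\ge\bar\mu$ let $z(\mu)$ solve (2) with $q$ replaced by $q+(\mu-\bar\mu)e/R$. Let $z_\mu[y]$ be the completion for these data. The vector $z=z(\mu)$ satisfies

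$$z^TMz+q^Tz-|C|\bar\mu=(\mu-\bar\mu)\,(|C|-e^Tz/R).$$

If $e^Tz>NR$, then $\|z\|>R$ and the right side is nonpositive. This gives $2^{-B}\|z\|^2\le2^{2B}(\|z\|+1)$, a contradiction. Hence $e^Tz(\mu)\le NR$.

*The iteration.* We maintain

$$\rho(z_\mu[y],z(\mu))\le\tfrac1{20}. \tag{5}$$

At $z=Re$, the residual of Lemma 2.1(b) equals $\|R^2Me+Rq-\bar\mu e\|/\mu$. It is at most $\frac1{100}$ for a suitable $\mu=2^{O(B)}$. Applying (b) on $C$ and on $J$ shows that (5) then holds with $y=Re$.

Each iteration takes a Newton step, accurately enough that the computational error changes the completion by at most $\eta=2^{-7B}$ in the distance $\rho$. By Lemma 2.1(c), the left side of (5) is then at most $\frac1{80}+\eta\le\frac1{40}$.

Next multiply $\mu$ by $1-1/(400N)$, rounding upward to $O(B)$ bits and stopping at $\bar\mu$. By Lemma 2.1(a), $z(\mu)$ moves at $\rho$-speed at most $2N$ with respect to $\log\mu$. With $y$ fixed, $z_\mu[y]$ moves at speed at most $3N$ as long as it is within $\frac12$ of $z(\mu)$. Their distance grows by at most $5N/(400N-1)\le\frac1{40}$, so (5) is preserved.

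After $O(NB)$ iterations $\mu=\bar\mu$. Each further Newton step replaces the distance $\rho$ by at most $\rho/4+\eta$, so $O(B)$ steps reduce it to $2\eta$. As $z(\bar\mu)\le NRe$, each component of the completion is then correct to within $2^{-B-1}$.

*The arithmetic.* Since $z_i=\mu/s_i$, the components of $z(\mu)$ lie between $2^{-O(B)}$ and $2^{O(B)}$. By (4) and (5), the same is true of $z_\mu[y']$ for $y'$ in a ball of radius $2^{-O(B)}$ about $y$ or $y^+$.

The matrix $M+\mu Z^{-2}$ and its principal submatrices have inverses of norm at most $2^B$. Implicit differentiation therefore bounds the first two derivatives of $\Psi$ by $2^{O(B)}$ on these balls. Moreover $\|\Psi'(y)^{-1}\|\le2^B$, because this matrix is a principal block of $(M+\mu Z^{-2})^{-1}$.

It follows that forward differences with increment $2^{-cB}$, formed from values of $\Psi$ correct to $2^{-2cB}$, determine the Newton step with error $2^{-(c-O(1))B}$. A large absolute constant $c$ gives the accuracy required above. All data passed to the next level have $O(B)$ bits.

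The matrix of differences is not stored. We apply Lemma 2.2 and recompute an entry each time it is requested. The recursion is deterministic, so the same value is obtained each time. The call thus holds only $O(dB)$ bits. ☐

The second master iteration uses more storage per separator, but its number of steps depends on $N$ only through $B$. This allows the height to grow.

**Theorem 2.2** *Let $\mu=0$. For arbitrary $h$, the task of Theorem 2.1 can be performed in time $(dhB)^{O(h)}N^{O(1)}$ with $(dhB)^{O(1)}$ bits of storage.*

*Proof* Keep $B$ and $\kappa$ at their original values, since only principal submatrices of $M$ occur. Consider a call with $|q_i|\le2^\beta$ and tolerance $2^{-\beta}$, where $\beta\ge B$. Let $y^*$ be the $X$-part of its solution. By (3), $\|y^*\|\le2^{\beta+2B}$.

The residual $v=\min(y,\Phi(y))$ obeys the standard error bounds

$$\|v\|\le2\kappa\|y-y^*\|,\qquad \|y-y^*\|\le2\kappa^2\|v\|. \tag{6}$$

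The first follows from Lipschitz continuity. For the second, $y-v$ and $\Phi(y)-v$ are nonnegative and complementary. Hence $(y-v-y^*)^T(\Phi(y)-v-\Phi(y^*))\le0$, and it remains to expand this and use (4).

We use the finite-precision ellipsoid method in the following form (Ref. 16, Theorem 3.2.1). Let an unknown cube $\Omega$ of side $2^{-\gamma}$ lie in the ball of radius $2^\gamma$ about the origin of $\mathbb R^X$. The method proposes points $y$, and expects for each a *cut*: a vector $g\ne0$ with $g^T(y'-y)\le0$ for all $y'\in\Omega$. It cannot receive more than $(d\gamma)^{O(1)}$ cuts. For cuts with $O(\gamma)$-bit entries, its time and storage are $(d\gamma)^{O(1)}$.

Take $\Omega=y^*+[0,2^{-\gamma}]^X$ and $\eta=2^{-\beta}\kappa^{-6}$. If a proposed $y$ has a component outside $[0,2^{\beta+2B}+1]$, answer with a coordinate cut. Otherwise compute $g$ with $\|g-\Phi(y)\|\le\eta$. There are two cases.

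If $\|\min(y,g)\|\le5\kappa^2\eta$, stop. By (6), $\|y-y^*\|\le12\kappa^4\eta$, so $z[y]$ is within $2^{-\beta-1}$ of the solution.

Otherwise (6) gives $\|y-y^*\|>2\kappa\eta$. Since $y\ge0$, we have $\Phi(y^*)^T(y-y^*)\ge0$, and (4) yields

$$g^T(y-y^*)\ge\kappa^{-1}\|y-y^*\|^2-\eta\|y-y^*\|>2\kappa\eta^2 .$$

As $\|g\|\le2^{O(\beta)}$, the vector $g$ is a cut for a suitable $\gamma=O(\beta)$. The master iteration therefore stops after $(d\beta)^{O(1)}$ evaluations.

By Lipschitz continuity, $y$ may be rounded to $\beta+O(B)$ bits before it is passed down. The calls on the next level then have parameter $\beta+O(B)$, so $\beta=O(hB)$ throughout. Each of the at most $hN$ pieces is called $(dhB)^{O(h)}$ times, and each call does polynomial work of its own. At most $h$ calls are in progress at once. ☐

## 3. Iterative Solution of the Linear Programming Problem

For Task A we can allow the objective $f(x)=\frac12x^TQx+p^Tx$. Here $Q$ is symmetric and positive semidefinite, with integer entries bounded by $2^L$. The graph then has an additional edge for each off-diagonal nonzero of $Q$.

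**Theorem 3.1** *Given a dissection of the graph, Task A for the objective $f$ can be performed within the bounds of Theorem 2.1 (for fixed height) or of Theorem 2.2, with $B=O(L)$.*

*Proof* Let $x$ solve

$$\text{Minimize } f(x)+\frac\varepsilon2\|x\|^2+\frac1{2\varepsilon^3}\|(b-Ax)_+\|^2\quad\text{subject to } x\ge0, \tag{7}$$

where $0<\varepsilon<1$ and $(\cdot)_+$ is the positive part. Put $u=\varepsilon^{-3}(b-Ax)_+$. Then $z=(x,u)$ solves (2) with

$$M=\begin{pmatrix}Q+\varepsilon I&-A^T\\ A&\varepsilon^3I\end{pmatrix},\qquad q=\begin{pmatrix}p\\-b\end{pmatrix},\qquad\mu=0 .$$

This matrix has the given graph and satisfies $z^TMz\ge\varepsilon^3\|z\|^2$.

Let $x^*$ be optimal for the original program, with $\|x^*\|\le2^L$. The minimum in (7) is at most $f(x^*)+\frac\varepsilon2\|x^*\|^2$. Also $f(x)+\frac\varepsilon2\|x\|^2\ge-\|p\|^2/(2\varepsilon)$. Therefore

$$f(x)\le f(x^*)+\varepsilon2^{2L},\qquad\|(b-Ax)_+\|^2\le\varepsilon^2\|p\|^2+2\varepsilon^3f(x^*)+\varepsilon^4\|x^*\|^2 .$$

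For $\varepsilon=2^{-cL}$ with $c$ a large constant, the excess in the objective and the violation are both at most $2^{-L-1}$. The same comparison gives $\|x\|\le2^{O(L)}$. It thus suffices to solve (2) with $B=O(L)$ and print the positive part of the computed $x$. ☐

**Theorem 3.2** *Given a dissection of the graph of (1), Task E can be performed within the same bounds.*

*Proof* We first compute optimal values exactly. Consider a solvable program of the form (1) whose matrix is a submatrix of $A$ and whose other data are integers of $O(L)$ bits. By Cramer's rule, it has primal and dual optimal vertices of norm $2^{O(L)}$, and its value has denominator at most $2^L$.

If $x\ge0$ violates the constraints by at most $\eta$, its objective value is at least the minimum less $\eta\|u^*\|_1$, where $u^*$ is dual optimal. Theorem 3.1, with $L$ multiplied by a constant, therefore gives the value to within $2^{-2L-2}$. Continued fractions recover it exactly.

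Next order the vertices of the graph. List the pieces of level 1 in order of their least vertices. Within any piece list the separator first, and then, in the same way, the pieces of the next level. Every piece becomes an interval of this order. Let $\bar x$ be the lexicographically least optimal solution for the induced order of the columns. It is a vertex, so its components are at most $2^{O(L)}$ and have a common denominator at most $2^L$.

We pass through the vertices of the graph in order. Call a passed vertex *active* if it has a neighbor not yet passed. For an active column $j$ we store $\bar x_j$. For an active row $i$ we store the sum of $A_{ij}\bar x_j$ over the passed columns.

There are at most $hd$ active vertices. Indeed, the later end of any edge lies in the piece whose separator contains the earlier end. Since pieces are intervals, each active vertex lies in the separator of a piece containing the first unpassed vertex.

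The stored numbers determine the *remaining program*. Its variables are the unpassed columns, its constraints are the rows that meet them, and the passed variables are fixed at their values in $\bar x$. The right side of a passed row comes from its stored sum. That of an unpassed row comes from its passed columns, all of which are active. The latter observation also supplies the sum to be stored when a row is passed.

The optimal solutions of the remaining program are exactly the optimal extensions of the values fixed so far. Multiply its right side by the least common denominator $D\le2^L$ of those values. Let $\phi(p')$ be the minimum of this scaled program with cost vector $p'$. If the next vertex is column $j$, then

$$D\bar x_j=\phi(Kp+e_j)-K\phi(p)$$

for a sufficiently large $K=2^{O(L)}$, with $p$ restricted to the unpassed columns. To see this, note that the cost $Kp+e_j$ is bounded below and so is minimized at a vertex. All vertices have $0\le x_j\le2^{O(L)}$, and a vertex that is not optimal for $p$ exceeds the minimum by at least $2^{-2L}$.

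Both values of $\phi$ are computed exactly as above, using the restricted dissection. We print $\bar x_j$, update the stored numbers and continue. This takes $2n$ applications of Theorem 3.1 and $O(hdL)$ further bits. ☐

## 4. Linear Programs without a Given Dissection

A *halving set* of a connected graph $H$ is a set of vertices whose removal leaves components with at most $|H|/2$ vertices. We use the following standard fact (Ref. 19, Lemma 7.19).

(S) For every tree decomposition and every vertex set $T$, there is a bag whose removal leaves at most $|T|/2$ vertices of $T$ in each component.

Thus every connected induced subgraph of our graph has a halving set of at most $w$ vertices.

**Lemma 4.1** *Let a graph have at most $k\theta$ vertices. As long as some component has more than $\theta$ vertices, delete a halving set of that component. Fewer than $2k$ halving sets are deleted.*

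*Proof* For $i\ge0$, the treated components with sizes in $(2^i\theta,2^{i+1}\theta]$ are pairwise disjoint. There are fewer than $k/2^i$ of them. ☐

**Theorem 4.1** *Suppose that a tree decomposition with bags of at most $w$ vertices is supplied, or that $w$ is a fixed constant. Then Tasks A and E can be performed in time polynomial in the input length and $L$, with $(wL)^{O(1)}$ bits of storage.*

*Proof* Halving sets are found by trying all bags, or all sets of at most $w$ vertices. Put $k=2wL$. Define the separator of a piece $C$ by Lemma 4.1 with $\theta=|C|/k$. This gives a dissection with $d\le2kw$ and $h\le1+\log_kN$.

The label of a vertex is computed in polynomial time by storing only the separators of the pieces that contain it. Now apply Theorems 3.1 and 3.2 with Theorem 2.2. Since $dhB=k^{O(1)}$ and $k^h\le kN$, the stated bounds follow. ☐

For general $w$ we find halving sets by solving flow problems. The next lemma combines the separator argument of Robertson and Seymour (see Ref. 19, Section 7.6) with a derandomized form of the cut-matching game of Khandekar, Rao and Vazirani (Ref. 20). For the rest of this section fix an integer $h$ and put $k=\lceil N^{1/h}\rceil$. Constants may depend on $h$.

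**Lemma 4.2** *Let $H$ be a connected graph with at most $N$ vertices and treewidth less than $w$, supplied with a dissection of height at most $h$ and width $d$. Without knowledge of $w$, a halving set of $H$ can be found in polynomial time with $O((d+wk^2)\log N)$ bits. Its size is $O(wk)$, independently of $d$.*

*Proof* *Disjoint paths.* Let $T$ be a stored set of even size $t$, split into halves $T_1$ and $T_2$. Finding the largest number of vertex-disjoint paths from $T_1$ to $T_2$ is a flow problem in which each vertex is replaced by an arc of capacity one. Write it in the form (1) with five rows per vertex: two pairs of conservation inequalities and one capacity constraint. The source and sink have no rows. The matrix is totally unimodular.

Give each row the label of its vertex, and give every column the label $h+1$. This is a dissection of width $5d$. Theorems 3.2 and 2.1 make a fixed integral maximum flow available with $O(d\log N)$ bits.

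If its value is $t/2$, tracing the paths gives a perfect matching of $T_1$ with $T_2$, which we store. Otherwise we repeatedly delete a vertex whose removal lowers the value. By Menger's theorem this produces a set $Y$ of fewer than $t/2$ vertices meeting every path from $T_1$ to $T_2$.

*Choice of the halves.* Put

$$a=4h,\qquad\Lambda=4a\lceil N^{3/a}\rceil,\qquad\tau=4\Lambda\lceil\log_2(81N)\rceil=O(k).$$

We play at most $\tau$ rounds on $T$, stopping as soon as a set $Y$ is found. Let $W_r$ be the $t\times t$ matrix that averages the two coordinates of each pair matched in round $r$. After $r$ rounds put

$$P=W_r\cdots W_1-ee^T/t,\qquad\psi=\sum_i\|P_i\|^2,$$

where $P_i$ is row $i$ of $P$. We seek $\xi\in\{-1,1\}^t$ such that $u=P\xi$ satisfies

$$\|u\|^2\ge\psi/2,\qquad(u_i-u_j)^2\le\Lambda\|P_i-P_j\|^2\ \text{ for all } i,j. \tag{8}$$

Let $\xi$ have $2a$-wise independent uniform signs. Since $\|u\|^2$ has mean $\psi$ and is at most $t\psi$, the first condition has probability at least $1/(2t)$. For every vector $v$ we have $\mathbb E(v^T\xi)^{2a}\le(2a)^a\|v\|^{2a}$. The second condition therefore fails with probability at most $\frac12t^2(2a/\Lambda)^a\le1/(4N)$.

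Hence some $\xi$ satisfies (8). We find one by running through the standard sample space of size $N^{O(a)}$, whose vectors are computable with $O(\log N)$ bits (Ref. 21).

Split $T$ into halves at a median of $u$. Suppose that a matching is returned. Since $e^Tu=0$, the sum of $(u_i-u_j)^2$ over its pairs is at least $\|u\|^2$. Averaging lowers $\psi$ by half the sum of $\|P_i-P_j\|^2$ over the pairs, which by (8) is at least $\psi/(4\Lambda)$. Initially $\psi<N$. If all $\tau$ rounds return matchings, then finally $\psi\le\frac1{81}$.

This can happen only if $t\le3\tau w$. To prove it, take a bag as in (S). Group the components left by this bag, together with the individual vertices of the bag, into two classes, each containing between $t/3$ and $2t/3$ vertices of $T$. Every path between the classes meets the bag, so each matching has at most $w$ pairs joining them.

Let $\chi\in\{0,1\}^T$ indicate one class, and let $\bar\chi$ be its mean. We have $\|W_r\chi-\chi\|_1\le w$, and each $W_r$ is nonexpansive in the 1-norm. Thus

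$$\tau w\ge\|W_\tau\cdots W_1\chi-\chi\|_1\ge\|\chi-\bar\chi e\|_1-\|P\chi\|_1\ge\frac{4t}9-t\sqrt\psi\ge\frac t3 .$$

*The halving set.* Maintain a set $S$ of fewer than $t$ vertices, initially empty, such that $H-S$ has a component $C$ with more than $|H|/2$ vertices. If $|S|+|C|\le t$, return $S\cup C$. Otherwise add vertices of $C$ to $S$ to form a set $T$ of size $t$, and play the game to obtain $T_1,T_2,Y$. If $T\cup Y$ is a halving set, return it.

If it is not, the large component $C'$ of $H-(T\cup Y)$ is a proper subset of $C$. It cannot have neighbors in both $T_1\setminus Y$ and $T_2\setminus Y$, so it has fewer than $t$ neighbors in all. Take these as the new $S$. After at most $N$ repetitions we return a halving set of size at most $3t/2$.

We try $t=2,4,8,\dots$, starting afresh whenever a game completes $\tau$ rounds without finding $Y$. Then $t\le6\tau w$ throughout, and the result has at most $9\tau w$ vertices. The matchings occupy $O(\tau t\log N)$ bits. The matrix $P$ is not stored: its columns and $P\xi$ are computed exactly, one at a time, with $O(t(\tau+\log N))$ bits. ☐

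Lemma 4.2 needs a dissection in order to produce separators. We remove this circularity by iterative compression (Ref. 19, Chapter 4). A related alternation between decompositions and disjoint paths is used in Ref. 10.

**Theorem 4.2** *Fix $\delta>0$. Given only a graph with $N$ vertices and treewidth less than $w$, one can print a dissection of height $\lceil3/\delta\rceil$ and width $O(wN^\delta)$ in polynomial time with $O(wN^\delta)$ bits of storage.*

*Proof* Take $h=\lceil3/\delta\rceil$ and $d=18k\tau w=O(wk^2)$. We prove the following by induction on $j\le h$. Every induced subgraph $H$ with at most $k^j$ vertices can be given a dissection of height $j$ and width $d$, in polynomial time with $O(d\log N)$ bits. For $j=1$, label every vertex 1.

Let $H$ have at most $k^{j+1}$ vertices $v_1,v_2,\dots$, and let $H_i$ be induced by the first $i$ of them. Starting with $X_0=\emptyset$, we maintain a set $X_i$ of at most $d$ vertices such that each component of $H_i-X_i$ has at most $k^j$ vertices.

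Give $X_i\cup\{v_{i+1}\}$ the label 1. Label each component of $H_i-X_i$ with $2,\dots,j+1$ by the algorithm for $j$, which is rerun whenever a label is requested. This is a dissection of $H_{i+1}$ of width $d+1$.

With this dissection, Lemma 4.2 finds halving sets of size at most $9\tau w$ in all connected induced subgraphs of $H_{i+1}$. Lemma 4.1, with $\theta=k^j$, then builds a new set $X_{i+1}$ of size at most $2k\cdot9\tau w=d$. We discard $X_i$ and continue. The last set, together with the algorithm for $j$, gives the dissection of $H$.

Each level of the induction makes polynomially many calls on the preceding one and adds $O(d\log N)$ bits. No step requires the value of $w$ or $d$. Finally, $k^h\ge N$ and $k^2\log N=O(N^\delta)$. ☐

Composing Theorem 4.2 with Theorems 2.1, 3.1 and 3.2 gives our main result.

**Theorem 4.3** *Fix $\delta>0$, and let the graph of (1) have treewidth less than $w$. Given only $A$, $b$, $p$ and $L$, Tasks A and E can be performed deterministically in time polynomial in $N$ and $L$, with $O(wN^\delta L)$ bits of storage.*

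**Remark 4.1** For Task A, Theorems 4.1 and 4.3 also cover the convex quadratic objectives of Section 3. Equations and free variables are handled by duplicating rows and columns, which at most doubles $w$.

## 5. Consequences and Limitations

Table 1 gives the resulting bounds for $L=O(\log N)$. This covers polynomially bounded data and solutions with inverse polynomial error. It also covers the exact solution of totally unimodular programs with polynomially bounded data.

**TABLE 1.** Storage sufficient for polynomial time, for every fixed $\delta>0$

| Structure | $w$ | Bits of storage |
|---|---|---|
| Staircase with given stages of size $s$ | $O(s)$ | $(s\log N)^{O(1)}$ |
| Planar graph, or any fixed minor excluded (Ref. 22) | $O(N^{1/2})$ | $O(N^{1/2+\delta})$ |
| Bounded stencil on a cubic grid | $O(N^{2/3})$ | $O(N^{2/3+\delta})$ |
| Any graph of treewidth $O(N^{1-c})$ | $O(N^{1-c})$ | $O(N^{1-c+\delta})$ |

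Four comments are in order.

(i) Shortest paths, maximum flows, minimum-cost flows and maximum-weight bipartite matchings have totally unimodular formulations whose treewidth is within a constant factor of that of the network. On simple networks excluding a fixed minor, with polynomially bounded integer data, solvable instances are therefore solved exactly in polynomial time with $O(N^{1/2+\delta})$ bits. No embedding or decomposition is required.

(ii) Directed reachability on $\nu$ vertices is a flow problem with $w=O(\nu)$ and $N=O(\nu^2)$. Replacing $w$ by $w^{1-c}$ in Theorem 4.3 would solve it in polynomial time with $\nu^{1-\Omega(1)}$ bits. That is a long-standing open problem (see Ref. 2).

(iii) The polynomials bounding the running times have high degree, and in Theorem 4.3 the degree depends on $\delta$. We make no claim of practical efficiency.

(iv) The bound on subdeterminants cannot be dropped from the exact part of Theorem 4.1 unless every problem in $\mathsf P$ is solvable in polylogarithmic storage. This follows from our last theorem.

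**Theorem 5.1** *Computing an exact optimal solution of (1) is $\mathsf P$-hard under logarithmic-space reductions, even when $w$ and all entries are bounded by absolute constants.*

*Proof* Siegelmann and Sontag (Ref. 23) show that any Turing machine is simulated, with constant slowdown, by iterating a fixed rational affine map followed by the componentwise function $s\mapsto s_+-(s-1)_+$. The input word $(a_i)$ is encoded in one initial coordinate as $\sum_i(2a_i+1)4^{-i}$. Doubling the dimension turns this into a recurrence $\bar x^j=(W\bar x^{j-1}+c)_+$ with $W$ and $c$ fixed. Take a machine for a $\mathsf P$-complete language, so that the answer can be read from $\bar x^1,\dots,\bar x^r$ for a polynomially bounded $r$.

Choose an integer $K>2\|W\|_1$ and minimize $\sum_{j=1}^rK^{r-j}e^Tx^j$ subject to

$$x^0=\bar x^0,\qquad x^j\ge Wx^{j-1}+c,\qquad x^j\ge0 .$$

For a feasible point put $E_j=\|x^j-\bar x^j\|_1$. The vector $x^j-\bar x^j$ is the sum of the nonnegative vector $x^j-(Wx^{j-1}+c)_+$ and a vector of 1-norm at most $\|W\|_1E_{j-1}$. Hence

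$$e^T(x^j-\bar x^j)\ge E_j-2\|W\|_1E_{j-1}.$$

Summing with the weights $K^{r-j}$ shows that $\bar x$ is the unique optimum.

Both the objective and the initial coordinate can be generated by Horner's rule, through chains of equations with bounded coefficients. After clearing denominators we obtain a banded program with bounded integer entries, which can be constructed in logarithmic storage. ☐
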